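\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ua}{\underline{a}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\dtx}{\dot{\tilde{x}}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}
\allowdisplaybreaks

\begin{document}

\title{A small-gain proof of convergence for concurrent learning with
persistently purged history stacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The concurrent learning (CL) estimator of Kamalapurkar, Reish, Chowdhary, and
Dixon stores observer-generated state-derivative estimates in a history stack
that is repeatedly purged. Their main theorem states that, under certain gain
conditions, the states of the error system tend to zero if purging never
stops. A short proof is given. The gain conditions, with the constants
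selected as in the original proof, make a single loop gain smaller than $5/6$.
One pass around the loop then yields both boundedness and convergence, with no
induction over purges. Two exact examples delimit the theorem. It is false if
that selection of constants is omitted. Also, the error system describes the
estimator when the observer weight $\gamma_1$ equals one, whereas for every
$\gamma_1<1$ the estimator can fail to converge.
\end{abstract}

\section{Introduction}

Online parameter estimators learn from the mismatch between a model and
measured data. Concurrent learning (CL) \cite{CJ} reuses recorded data for
this purpose, so that convergence depends on the rank of a stored matrix. The
records must include state-derivatives, which are rarely measured. Integral CL
\cite{PKD} removes this requirement by changing the regression. Kamalapurkar,
Reish, Chowdhary, and Dixon \cite{KRCD} instead record the output of a
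derivative observer, and discard old records as newer ones arrive. Their main
result, \cite[Theorem 1]{KRCD}, asserts asymptotic convergence of the
estimation errors when the gains are suitable and the records are renewed
indefinitely.\footnote{Throughout, \cite{KRCD} means the 2015 arXiv text. No
claim is made about changes in the journal version.}

The proof in \cite{KRCD} treats the error dynamics as a switched system. Two
Lyapunov estimates are derived under temporary boundedness assumptions. They
are concatenated into two envelopes with one term for each past purge, and an
induction is used to remove the assumptions and to order the envelopes at
successive purges. Convergence to zero is then inferred from strict decrease,
a step that needs a further argument because a decreasing sequence can have a
positive limit. The output-feedback sequel \cite{K17} uses a similar induction
and concludes ultimate boundedness. No other proof of the theorem is known to
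the present author.

In this paper, the stack is regarded as a delay in a feedback loop: the
observer error enters the stack, the stack drives the parameter error, and the
parameter error drives the observer. The main observation is that the
hypotheses used in \cite{KRCD}, although phrased through bounds on initial
data, force the gain of this loop below one. The tools that exploit this fact
are classical. They are the small-gain principle \cite{JTP}, its formulation
through upper limits \cite{CPT}, and its application to delays \cite{Teel}.
Closely related general results are \cite{TWJ} and, for unbounded delays,
\cite{LL}; both establish boundedness first and estimate upper limits
afterwards. Here the two steps are merged by dividing each signal by a running
maximum, a device borrowed from growth-rate arguments in adaptive control
\cite{NA}. None of these results is invoked, nor is any lemma of \cite{KRCD}.

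Two points in \cite{KRCD} need care. First, the hypotheses involve a constant
$\ov{Q}_1$ whose value is selected inside the proof. The same selection is
used here, and the theorem is false without it. Second, the error system of
\cite{KRCD} lacks a term that vanishes when the observer weight $\gamma_1$
equals one. The theorem is proved here for that error system with any
$\gamma_1\in[0,1]$, and hence for the estimator with $\gamma_1=1$. For the
estimator with $\gamma_1<1$ it is false. Section \ref{sec:ex} contains both
counterexamples.

\section{System model}

The plant is
\[
\dot{x}=f_1(x)+g(x)u+Y(x)\theta,
\]
where $x\in\mathbb{R}^n$ is measured, $\theta\in\mathbb{R}^P$ is an unknown
constant, and $f_1$, $g$, and $Y$ are known locally Lipschitz functions. As in
\cite{KRCD}, the signals $x$, $\dot{x}$, and $u$ are assumed to be bounded.
The signal $Y(x(t))$, abbreviated as $Y$, is therefore bounded and Lipschitz
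in time. Vector norms are Euclidean, matrix norms are induced, and
differential relations hold almost everywhere.

\section{Parameter and state-derivative estimation}

Let $\tx\triangleq x-\hat{x}$ and $\tth\triangleq\theta-\hat{\theta}$. Given a
history stack $\{(\dot{\hat{x}}_j,x_j,u_j)\}_{j=1}^M$, the estimator of
\cite{KRCD} is
\begin{align}
\dot{\hat{\theta}}&=k\Gamma\sum_{j=1}^M Y^T(x_j)\bigl(\dot{\hat{x}}_j-f_1(x_j)
 -g(x_j)u_j-Y(x_j)\hat{\theta}\bigr)+\Gamma Y^T\tx,\nonumber\\
\dot{\hat{x}}&=\gamma_1Y\hat{\theta}+f_1(x)+g(x)u+(k_1+\alpha_1)\tx+\mu,
\qquad \dot{\mu}=(k_1\alpha_1+1)\tx,\label{eq:est}
\end{align}
where $k,k_1,\alpha_1>0$, $\gamma_1\in[0,1]$, and $\Gamma$ is symmetric and
positive definite. The filtered error
\begin{equation}
r\triangleq\dtx+\alpha_1\tx
=\gamma_1Y\tth+(1-\gamma_1)Y\theta-k_1\tx-\mu\label{eq:r}
\end{equation}
is locally absolutely continuous. Let $F\triangleq\gamma_1\dot{Y}$, with $F=0$
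where the derivative does not exist, and fix constants such that
$\nm{Y}\le\ov{Y}$ and $\nm{F}\le\ov{F}$ at all times. Let
$\ov{\Gamma}\triangleq\nm{\Gamma}$ and
$\kappa\triangleq\nm{\Gamma}\nm{\Gamma^{-1}}$.

\section{Recording and purging of the history stack}

Algorithm 1 of \cite{KRCD} starts from an arbitrary full rank stack and
collects new data in an auxiliary stack. A purge replaces the active stack by
the auxiliary one and empties the latter. It occurs when the auxiliary stack
is full, a dwell time $\mathcal{T}\ge0$ has elapsed, and the smallest singular
value of $\sum_jY^T(x_j)Y(x_j)$ reaches a fixed fraction of its best previous
value.

Let $T_1<T_2<\cdots$ be the purge times and let $T_0\triangleq0$. As in
\cite{KRCD}, a bounded interval contains finitely many purges. For the stack
with index $s$, which is active on $[T_{s-1},T_s)$, define
\[
A_s\triangleq\sum_{j=1}^MY^T(x_{sj})Y(x_{sj}),\qquad
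Q_s\triangleq\sum_{j=1}^MY^T(x_{sj})\dtx_{sj},
\]
where $\dtx_{sj}$ is the error in its $j$th derivative estimate. As in
\cite{KRCD}, the constants $\ua,\ov{A}>0$ satisfy
$\ua I\le A_s\le\ov{A}I$ for all $s$. The only other property needed is that,
for $s\ge2$, the data in stack $s$ are recorded during $[T_{s-2},T_{s-1}]$.
Hence,
\begin{equation}
\ua\le\nm{A_s}\le M\ov{Y}^2,\qquad
\nm{Q_s}\le M\ov{Y}\max_{[T_{s-2},T_{s-1}]}\nm{\dtx},
\qquad s\ge2.\label{eq:stack}
\end{equation}
Purging is called \emph{persistent} if the active index satisfies
$s\to\infty$ as $t\to\infty$.

\section{Analysis}

\subsection{Convergence under persistent purging}

The error system \cite[(5)--(6)]{KRCD} can be grouped as
\begin{equation}
\begin{aligned}
\dtx&=-\alpha_1\tx+r,\\
\dot{\tth}&=k\Gamma\bigl(d-A_s\tth\bigr),
 &\qquad d&\triangleq Q_s-\tfrac{1}{k}Y^T\tx,\\
\dot{r}&=-k_1r-\tx+w,
 &\qquad w&\triangleq F\tth+\gamma_1kY\Gamma\bigl(d-A_s\tth\bigr).
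\end{aligned}\label{eq:err}
\end{equation}
The first two equations follow directly from (\ref{eq:est}). Differentiation
of (\ref{eq:r}) gives the third with the extra term
$(1-\gamma_1)\dot{Y}\theta$, so the errors of (\ref{eq:est}) solve
(\ref{eq:err}) when $\gamma_1=1$. Between purges, (\ref{eq:err}) is affine
with bounded coefficients, so its solutions exist for all $t\ge0$.

To state the hypotheses of \cite[Theorem 1]{KRCD}, let
$Z_r\triangleq(r^T,\tx^T)^T$,
$V\triangleq\frac12\nm{Z_r}^2+\frac12\tth^T\Gamma^{-1}\tth$,
and\footnote{In the definition of $v$, \cite{KRCD} prints an otherwise
undefined symbol $\underline{c}$, which is read as $\ua$.}
\begin{gather*}
\ov{v}\triangleq\tfrac12\max\{1,\lambda_{\max}(\Gamma^{-1})\},\qquad
\underline{v}\triangleq\tfrac12\min\{1,\lambda_{\min}(\Gamma^{-1})\},\\
v\triangleq\min\Bigl\{\frac{k\ua}{4},\frac{\alpha_1}{3},\frac{k_1}{8}\Bigr\},
\qquad v_r\triangleq\min\Bigl\{\frac{k_1}{2},\alpha_1\Bigr\},\qquad
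\iota_1\triangleq\Bigl(\frac{k}{2\ua}
 +\frac{k^2\ov{Y}^2\ov{\Gamma}^2}{k_1}\Bigr)\ov{Q}_1^2,\\
\theta_1\triangleq\sqrt{(\ov{v}/\underline{v})\max\{\ov{V}_1,\iota_1\}},\qquad
\iota_{r1}\triangleq\frac{1}{k_1}\Bigl(\theta_1\ov{F}
 +k\ov{Y}\,\ov{\Gamma}\bigl(\theta_1\ov{A}+\ov{Q}_1\bigr)\Bigr)^2,
\end{gather*}
where $\ov{V}_1>V|_{t=0}$ and $\ov{V}_{r1}\ge\nm{Z_r(0)}^2$ are constants and
$\ov{Q}_1$ is the bound used for $\nm{Q_1}$. The hypotheses are
\begin{gather}
\ua>\frac{3\ov{Y}^2}{k\alpha_1}+\frac{4\ov{F}^2}{kk_1}
 +\frac{4k\ov{Y}^2\ov{\Gamma}^2\ov{A}^2}{k_1},\qquad
k_1>\frac{6\ov{Y}^4\ov{\Gamma}^2}{\alpha_1},\label{eq:H1}\\
\ov{V}_1>\frac{\ov{v}}{v}\iota_1,\qquad
\ov{V}_{r1}>\frac{\iota_{r1}}{v_r}.\label{eq:H2}
\end{gather}
The proof in \cite{KRCD} invokes (\ref{eq:H2}) with
$\ov{Q}_1=qM\ov{Y}(\ov{F}_1+\ov{H}_1)$, where $\ov{F}_1$ bounds $\dot{x}$,
$\ov{H}_1$ bounds the initially stored derivative estimates, and $q$ is
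required to exceed both $1$ and
$\sqrt{2(1+\alpha_1)\ov{V}_{r1}}/(\ov{F}_1+\ov{H}_1)$. In particular,
\begin{equation}
\ov{Q}_1^2\ge2M^2\ov{Y}^2(1+\alpha_1)\ov{V}_{r1}.\label{eq:H3}
\end{equation}

The analysis is organized around the loop gain
\begin{equation}
L\triangleq\frac{BD}{\sqrt{2k_1v_r}},\quad\text{where}\quad
B\triangleq\frac{\sqrt{\kappa}}{\ua}
 \bigl(\ov{F}+k\ov{Y}\,\ov{\Gamma}\,\ov{A}\bigr)+k\ov{Y}\,\ov{\Gamma},\quad
D\triangleq M\ov{Y}\bigl(1+\sqrt{\alpha_1}\bigr)
 +\frac{\ov{Y}}{k\sqrt{\alpha_1}}.\label{eq:L}
\end{equation}
Part 1 follows the signals around the loop $Z_r\to d\to w\to Z_r$, Part 2
checks that $L<1$, and Part 3 concludes.

\subsubsection*{Part 1: One pass around the loop}

Given a nondecreasing function $N:\mathbb{R}_{\ge0}\to[1,\infty)$, measure the
size of a signal $z$ by
\[
[z]\triangleq\limsup_{t\to\infty}\frac{\nm{z(t)}}{N(t)}.
\]
Suppose that $U\ge0$ is locally absolutely continuous and that
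$\dot{U}\le-\lambda(U-c^2\nm{z}^2)$ with $\lambda,c>0$. Multiplying by
$e^{\lambda t}$, integrating, and taking square roots gives
\begin{equation}
\sqrt{U(t)}\le e^{-\lambda(t-t_0)/2}\sqrt{U(t_0)}
 +c\sup_{[t_0,t]}\nm{z},\qquad t\ge t_0.\label{eq:cmp}
\end{equation}
Divide by $N(t)$, use $N(t)\ge N(\tau)$ for $\tau\le t$, and let $t\to\infty$
and then $t_0\to\infty$. The result is
\begin{equation}
[\sqrt{U}]\le c\,[z].\label{eq:gain}
\end{equation}

\begin{lem}\label{lem:loop}
If purging is persistent, then every solution of (\ref{eq:err}) with
$[Z_r]<\infty$ satisfies $[Z_r]\le L[Z_r]$ and
$[\tth]\le(\sqrt{\kappa}D/\ua)[Z_r]$.
\end{lem}
\begin{IEEEproof}
Let $U\triangleq\ov{\Gamma}\,\tth^T\Gamma^{-1}\tth$, so that
$\Vert\tth\Vert^2\le U\le\kappa\Vert\tth\Vert^2$. Young's inequality, applied
to the single cross term in each line, yields
\begin{align}
\frac{\mathrm{d}}{\mathrm{d}t}\nm{\tx}^2
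 &=-2\alpha_1\nm{\tx}^2+2\tx^Tr
 \le-\alpha_1\Bigl(\nm{\tx}^2-\frac{\nm{r}^2}{\alpha_1^2}\Bigr),
 \label{eq:d1}\\
\dot{U}&=2k\ov{\Gamma}\bigl(-\tth^TA_s\tth+\tth^Td\bigr)
 \le-\frac{k\ua\ov{\Gamma}}{\kappa}
 \Bigl(U-\frac{\kappa\nm{d}^2}{\ua^2}\Bigr),\label{eq:d2}\\
\frac{\mathrm{d}}{\mathrm{d}t}\nm{Z_r}^2
 &=-2k_1\nm{r}^2-2\alpha_1\nm{\tx}^2+2r^Tw
 \le-2v_r\Bigl(\nm{Z_r}^2-\frac{\nm{w}^2}{2k_1v_r}\Bigr).\label{eq:d3}
\end{align}
By (\ref{eq:gain}) and (\ref{eq:d1}), $[\tx]\le[Z_r]/\alpha_1$. Also
$[\tx]\le[Z_r]$, and the geometric mean of these bounds is
$[\tx]\le[Z_r]/\sqrt{\alpha_1}$. Hence
$[\dtx]\le[r]+\alpha_1[\tx]\le(1+\sqrt{\alpha_1})[Z_r]$.

If stack $s\ge2$ is active at time $t$, then (\ref{eq:stack}) gives
\[
\frac{\nm{Q_s}}{N(t)}\le M\ov{Y}\sup_{\tau\ge T_{s-2}}
\frac{\nm{\dtx(\tau)}}{N(\tau)}.
\]
Persistence implies that $T_{s-2}\to\infty$ as $t\to\infty$, so
$[Q_s]\le M\ov{Y}[\dtx]$. The definition of $d$, inequality (\ref{eq:d2}), the
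definition of $w$, and inequality (\ref{eq:d3}) now give, in turn,
\[
[d]\le D[Z_r],\qquad
[\tth]\le\frac{\sqrt{\kappa}}{\ua}[d],\qquad
[w]\le B[d],\qquad
[Z_r]\le\frac{[w]}{\sqrt{2k_1v_r}}.
\]
Both assertions follow.
\end{IEEEproof}

\subsubsection*{Part 2: Size of the loop gain}

\begin{lem}\label{lem:L}
If (\ref{eq:H1})--(\ref{eq:H3}) hold and at least one purge occurs, then
$L<5/6$.
\end{lem}
\begin{IEEEproof}
By (\ref{eq:H1}) and (\ref{eq:stack}),
$3\ov{Y}^2/(k\alpha_1)<\ua\le M\ov{Y}^2$, so $1/k<M\alpha_1/3$. With the
Cauchy--Schwarz inequality,
\[
D\le M\ov{Y}\bigl(1+\tfrac43\sqrt{\alpha_1}\bigr)
 \le\tfrac53M\ov{Y}\sqrt{1+\alpha_1}.
\]
Since $\ov{v}/\underline{v}\ge\kappa$, $\ov{v}/v\ge2/(k\ua)$, and
$\iota_1\ge k\ov{Q}_1^2/(2\ua)$, the first condition in (\ref{eq:H2}) gives
$\theta_1\ge\sqrt{\kappa}\,\ov{Q}_1/\ua$. Thus
$k_1\iota_{r1}\ge B^2\ov{Q}_1^2$. The second condition in (\ref{eq:H2}) and
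(\ref{eq:H3}) then give
\[
k_1v_r\ov{V}_{r1}>B^2\ov{Q}_1^2\ge2B^2M^2\ov{Y}^2(1+\alpha_1)\ov{V}_{r1}.
\]
Cancelling $\ov{V}_{r1}>0$ leaves
$\sqrt{2k_1v_r}>2BM\ov{Y}\sqrt{1+\alpha_1}\ge\frac65BD$.
\end{IEEEproof}

\subsubsection*{Part 3: Convergence of the errors}

\begin{thm}\label{thm:main}
Let purging be persistent. Assume (\ref{eq:H1})--(\ref{eq:H3}), or more
generally $L<1$. Then, for any $\gamma_1\in[0,1]$, every solution of
(\ref{eq:err}) satisfies $\tth(t)\to0$, $r(t)\to0$, and $\tx(t)\to0$ as
$t\to\infty$. In particular, this holds for the errors of the estimator
(\ref{eq:est}) with $\gamma_1=1$.
\end{thm}
\begin{IEEEproof}
By Lemma \ref{lem:L}, $L<1$ in either case. Choose
$N(t)\triangleq1+\max_{[0,t]}\nm{Z_r}$. Then $[Z_r]\le1$, so Lemma
\ref{lem:loop} forces $[Z_r]=[\tth]=0$. In particular, there is a $t_0$ such
that $\nm{Z_r(\tau)}\le N(\tau)/2$ for $\tau\ge t_0$. Therefore
$N(t)\le N(t_0)+N(t)/2$ for $t\ge t_0$, and $N$ is bounded. For bounded $N$,
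the equalities $[Z_r]=[\tth]=0$ say that $Z_r\to0$ and $\tth\to0$.
\end{IEEEproof}

The condition $L<1$ is equivalent to $k_1>\max\{BD,\,B^2D^2/(2\alpha_1)\}$.
Given the bounds $\ua$, $\ov{A}$, $\ov{Y}$, and $\ov{F}$, it can be met for
any $k$, $\Gamma$, and $\alpha_1$ by increasing $k_1$ alone. It involves
neither the initial errors nor the spacing of the purges.

\subsection{An error bound under finite excitation}

The same estimates apply when purging stops. The following supplement plays no
role in the proof of Theorem \ref{thm:main}.

\begin{thm}\label{thm:fin}
Let a solution of (\ref{eq:err}) satisfy
$\max\{\nm{Z_r(0)},\Vert\tth(0)\Vert,\nm{Q_1}\}\le R$. If $k_1\ge2\alpha_1$,
$L\le1/2$, and at least two purges occur, then
\[
\Vert\tth(t)\Vert\le C\Bigl(k_1^{-1/2}+e^{-\alpha_1T_1}
 +e^{-k\ua\ov{\Gamma}(t-T_2)/(2\kappa)}\Bigr),\qquad t\ge T_2,
\]
where $C$ depends only on $R$, $k$, $\Gamma$, $\alpha_1$, $M$, $\ua$,
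$\ov{A}$, $\ov{Y}$, and $\ov{F}$.
\end{thm}
\begin{IEEEproof}
Let $C$ denote various constants of this kind, write
$\nm{z}_t\triangleq\sup_{[0,t]}\nm{z}$, and note that $v_r=\alpha_1$. Repeat
the proof of Lemma \ref{lem:loop}, using (\ref{eq:cmp}) with $t_0=0$ in place
of (\ref{eq:gain}). This gives
$\nm{\tx}_t\le R+\nm{Z_r}_t/\sqrt{\alpha_1}$ and then
\[
\nm{d}_t\le C+D\nm{Z_r}_t,\quad
\Vert\tth\Vert_t\le C+\frac{\sqrt{\kappa}}{\ua}\nm{d}_t,\quad
\nm{w}_t\le C+B\nm{d}_t,\quad
\nm{Z_r}_t\le C+L\nm{Z_r}_t,
\]
where the last step uses $\sqrt{2k_1v_r}\ge2\alpha_1$. Since $L\le1/2$, all
four signals are bounded by $C$. Now (\ref{eq:cmp}) and (\ref{eq:d3}) give
$\nm{Z_r(t)}\le Re^{-\alpha_1t}+Ck_1^{-1/2}$. For $t\ge T_2$, the active stack
was recorded no earlier than $T_1$, so (\ref{eq:stack}) gives
$\nm{d(t)}\le C(e^{-\alpha_1T_1}+k_1^{-1/2})$. It remains to apply
(\ref{eq:cmp}) to (\ref{eq:d2}) with $t_0=T_2$.
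\end{IEEEproof}

Since $T_1\ge\mathcal{T}$ and $T_3-T_2\ge\mathcal{T}$, the error after a third
purge is arbitrarily small if $k_1$ and $\mathcal{T}$ are large and the listed
constants are held fixed. This is the qualitative conclusion of
\cite[Theorem 2]{KRCD}. The explicit thresholds stated there are not claimed.

\section{Examples}\label{sec:ex}

Both examples concern a harmonic oscillator of unknown frequency. Identify
$\mathbb{R}^2$ with $\mathbb{C}$, so that $a^Tb=\operatorname{Re}(\bar{a}b)$,
and take
\[
f_1=0,\qquad g=0,\qquad Y(x)=ix,\qquad
\theta=\omega\triangleq\sqrt{13/2},\qquad x(t)=e^{i\omega t}.
\]
Let $M=1$ and $\mathcal{T}=0$, let data arrive at the positive integer times,
and let the first stack hold the sample at $t=0$. Then $A_s=1$ for all $s$,
and each new sample causes a purge. Purging is thus persistent, with
$\ua=\ov{A}=\ov{Y}=1$ and $\ov{F}=\gamma_1\omega$.

\subsection{The selection of $\ov{Q}_1$ cannot be omitted}

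Take $\gamma_1=1$, $k_1=\alpha_1=1/2$, $k=104$, and $\Gamma=1/100$. The
conditions in (\ref{eq:H1}) read $1>29/52+0.0832$ and $0.5>0.0012$, and both
hold. Consider
\[
\tth=545,\qquad \tx=(104-84i\omega)Y,\qquad
\dtx=i\omega\tx=(546+104i\omega)Y.
\]
Then $Q_s=546$ and $Y^T\tx=104$, so $d=545=A_s\tth$, and the second equation
in (\ref{eq:err}) holds. The other two amount to
$\ddot{\tx}+\dtx+\frac54\tx=545i\omega Y$, which holds because
\[
\bigl(-\tfrac{21}{4}+i\omega\bigr)(104-84i\omega)=545i\omega.
\]
By (\ref{eq:r}), suitable values of $\hat{\theta}(0)$, $\hat{x}(0)$, and
$\mu(0)$ produce this solution.

Suppose that $\ov{Q}_1$ is read as $\nm{Q_1}$, its meaning in
\cite[Lemma 1]{KRCD}. Then (\ref{eq:H2}) is met by taking first $\ov{V}_1$ and
then $\ov{V}_{r1}$ large. Nevertheless, $\tth$ is a nonzero constant. Hence
(\ref{eq:H1}), (\ref{eq:H2}), and persistent purging do not imply convergence
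without (\ref{eq:H3}).

\subsection{The estimator can fail when $\gamma_1<1$}

Let $\gamma_1<1$, with the other gains and the initial conditions arbitrary.
If the errors $\tth$, $r$, and $\tx$ of (\ref{eq:est}) tended to zero, then
(\ref{eq:r}) would give $\mu-(1-\gamma_1)\omega Y\to0$. Since $Y$ is a unit
vector that reverses direction over a time $\pi/\omega$, it would follow that
\[
\nm{\mu(t+\pi/\omega)-\mu(t)}\to2(1-\gamma_1)\omega>0.
\]
This contradicts $\dot{\mu}=(k_1\alpha_1+1)\tx\to0$.

Conditions (\ref{eq:H1})--(\ref{eq:H3}) can nevertheless be met. Take
$k\alpha_1>3$ and $\hat{x}(0)=x(0)$, so that the initial errors and the first
stack do not depend on $k_1$. Fix $\ov{V}_{r1}>\nm{Z_r(0)}^2$ and then select
$\ov{Q}_1$ as in \cite{KRCD}. Since $\iota_1/v$ is nonincreasing in $k_1$, one
value of $\ov{V}_1$ serves for all $k_1\ge1$. Then $\iota_{r1}/v_r\to0$ as
$k_1\to\infty$, and all the conditions hold for large $k_1$.

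\section{Concluding remarks}

For the error system of \cite{KRCD}, with the constants selected as in that
paper, the convergence theorem follows from three scalar differential
inequalities and the bound $L<5/6$. Persistent purging serves only to make the
recording times of the active data tend to infinity, so successive stacks need
not be compared. The condition $L<1$ is sufficient, and no attempt has been
made to optimize it. Measurement noise is not considered.

\end{document}
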